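# Mixed Kantian Equilibria of Win-Lose Games Are ∃ℝ-Complete for Four or More Players, at Every Fixed Rational Aspiration Level Near One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Istrate proved that it is NP-hard to decide whether the mixed Kantian equilibria of a two-player symmetric game reach an aspiration level given in the input. His hard games are adjacency matrices of graphs. We study their $k$-player analogues, the win-lose games defined by $k$-uniform hypergraphs. For every $k\ge 3$ and every *fixed* rational level $r<1$ sufficiently close to $1$, these games are as hard as the $k$-player problem with arbitrary rational payoffs and arbitrary levels. For $k\ge4$ the restricted problem is complete for the existential theory of the reals. We also determine the equilibrium payoffs of hypergraph games in an interval just below $1$. For $k\ge4$ they are all the algebraic numbers in the interval. For $k=3$ they are those that exceed all their other real conjugates. Both results follow from an exact simulation of games with nearly constant payoffs by unweighted hypergraphs.

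## 1 Introduction

An agent who reasons by universalization asks which strategy would be best if everybody adopted it. This idea underlies Hofstadter's superrationality [11] and Roemer's Kantian optimization [17]. In a symmetric game it leads to the *mixed Kantian equilibrium*: a mixed strategy that maximizes the common expected payoff when all players use it independently.

An artificial agent can follow this rule only if it can compute the strategy. Istrate [12, Theorem 2] showed that deciding whether the optimal payoff reaches a given aspiration level is NP-hard for two players. He asked whether the problem is in NP. It is, by Vavasis's theorem on quadratic programming [20].

Istrate's games have a simple form: the players name vertices of a graph, and both win if they name the two ends of an edge. Their hardness depends on an aspiration level that approaches $1$ as the instance grows. An agent content to win with some fixed probability $r<1$ faces a polynomial-time problem. Their optimal payoffs are also simple, being of the form $1-1/m$.

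This paper asks what remains of this simplicity with more players.

1. *Do win-lose payoffs and a fixed aspiration level make the problem easier?* **For three or more players they do not, at any fixed rational level sufficiently close to $1$ from below.** The unrestricted problem reduces to this special case (Theorem 1(a)).

2. *Is NP still the right complexity class?* For four or more players, not unless $\mathrm{NP}=\exists\mathbb R$. The special case is $\exists\mathbb R$-complete at each of these levels (Theorem 1(b)).

3. *Which numbers occur as equilibrium payoffs of such games?* Theorem 3 gives a complete answer in an interval just below $1$. The answer for three players differs from the answer for four or more.

With arbitrary rational payoffs, $\exists\mathbb R$-hardness for four players follows routinely from the hardness of quadratic equations. The contribution here is to remove the weights and fix the level. Approximating the weights does not suffice, because the optimum of a negative instance can be doubly exponentially close to the threshold. We therefore simulate the weights with no error at all (Theorem 2).

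Section 2 fixes notation. Section 3 states the hardness theorem, Section 4 the simulation, and Section 5 the description of equilibrium payoffs. **Related work and all proofs are in the Appendix.**

## 2 Preliminaries

The number $k$ of players is a constant. We write $[n]=\{1,\dots,n\}$, and $\Delta(A)$ for the set of probability distributions on a finite set $A$. Games have rational payoffs, listed in binary.

Let $G$ be a symmetric $k$-player game with action set $[n]$. For a profile $I=(i_1,\dots,i_k)$, let $F_I$ be the average of the players' payoffs. It does not depend on the order of the entries of $I$. If everybody plays $z\in\Delta([n])$, each player expects
$$U_G(z)=\sum_{I\in[n]^k}F_I\,z_{i_1}\cdots z_{i_k}.$$

**Definition 1.** A *mixed Kantian equilibrium* of $G$ is a maximizer of $U_G$ on $\Delta([n])$. The maximum is the *value* $\operatorname{val}(G)$.

Every rational polynomial of degree at most $k$ agrees on the simplex with $U_G$ for some common-payoff game $G$. To obtain $G$, homogenize with powers of $S=\sum_i z_i$, and divide each coefficient equally among the orderings of its monomial.

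**Definition 2.** A *$k$-graph* $H$ is a family of $k$-element subsets, called edges, of a finite vertex set. In the *hypergraph game* $H$ each player names a vertex. All players receive $1$ if the named vertices are distinct and form an edge, and $0$ otherwise.

Thus $U_H(x)=k!\sum_{e\in H}\prod_{v\in e}x_v$. In combinatorics, $\operatorname{val}(H)$ is the (normalized) *Lagrangian* of $H$.

**Example 1.** A graph with clique number $\omega$ has value $1-1/\omega$, by the Motzkin–Straus theorem [15]. Reaching a fixed level $r\in(0,1)$ therefore means containing a clique of the constant size $\lceil 1/(1-r)\rceil$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP; see [18]. All reductions below are many-one. We use the $\exists\mathbb R$-completeness of ETR-INV [1]: given equations of the forms $X=1$, $X+Y=Z$ and $XY=1$, decide whether they have a common solution with all variables in $[1/2,2]$.

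## 3 Intractability at a Fixed Aspiration Level

The $k$-player version of Istrate's problem, which we call $\mathrm{MKE}_k$, is the following.

> INPUT: A symmetric $k$-player game $G$ and a rational number $\theta$.
>
> TO DECIDE: Is $\operatorname{val}(G)\ge\theta$?

For a rational constant $r$, let $\mathrm{HYP}_k(r)$ be this special case.

> INPUT: A $k$-graph $H$.
>
> TO DECIDE: Is $\operatorname{val}(H)\ge r$?

**Theorem 1.** *For every $k\ge3$ there is $\delta_k>0$ such that the following hold for every rational $r\in(1-\delta_k,1)$.*

*(a) $\mathrm{MKE}_k$ reduces in polynomial time to $\mathrm{HYP}_k(r)$.*

*(b) If $k\ge4$, then $\mathrm{HYP}_k(r)$ is $\exists\mathbb R$-complete.*

*(c) If $k=3$, then $\mathrm{HYP}_k(r)$ is NP-hard. It is also at least as hard as deciding whether $\sum_i\sqrt{a_i}\ge\theta$ for positive integers $a_i,\theta$ given in binary.*

Example 1 shows that (a) fails for two players unless $\mathrm P=\mathrm{NP}$. Some restriction on $r$ is also needed: for $0<r\le k!/k^k$, the problem only asks whether $H$ has an edge.

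## 4 Exact Simulation by Hypergraph Games

A common positive affine change of the payoffs does not affect Kantian equilibria. So the payoffs of any game can be squeezed into a short interval around $r$. The next theorem reproduces the squeezed game exactly, replacing each action by many clones.

**Theorem 2.** *For every $k\ge3$ there is $\delta_k>0$, and for every real $r\in(1-\delta_k,1)$ there is a rational $\gamma>0$, with the following property.*

*Let $G$ be a symmetric $k$-player game with $n$ actions, all of whose payoffs lie within $\gamma n^{-40k}$ of $r$. Then there is a $k$-graph $H$ on a vertex set $[n]\times\mathbb Z_M$ such that every mixed strategy $x$ of $H$ satisfies*
$$U_H(x)\le U_G(z),\qquad\text{where } z_i=\sum_{g\in\mathbb Z_M}x_{i,g}.$$
*Equality holds if and only if $x_{i,g}=z_i/M$ for all $i$ and $g$.*

*For fixed $k$ and fixed rational $r$, the hypergraph $H$ can be computed in time polynomial in $n$ and the least common denominator of the payoffs.*

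In particular, $\operatorname{val}(H)=\operatorname{val}(G)$. The equilibria of $H$ are precisely those of $G$, spread evenly over the clones. The constant $\delta_k$ in Theorems 1 and 3 is the one from Theorem 2.

A random hypergraph with the prescribed densities would not work, since the players could concentrate on a small complete subhypergraph. We instead specify the losing profiles through a sequence of increasingly fine partitions of the clones. At each scale, some profiles lose when two players fall in the same cell, which penalizes uneven play. A much sparser set of losing profiles then adjusts the densities. One additional step adds a sum of squares that forces every action to be spread evenly, without favoring any distribution over the actions.

## 5 The Payoffs of Mixed Kantian Equilibria

Call a real algebraic number *dominant* if it is the largest real root of its minimal polynomial over $\mathbb Q$. Rational numbers are dominant.

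**Theorem 3.** *Let $k\ge3$ and $\alpha\in(1-\delta_k,1)$.*

*(a) If $k\ge4$, then $\alpha$ is the value of a $k$-graph if and only if $\alpha$ is algebraic.*

*(b) If $k=3$, then $\alpha$ is the value of a $3$-graph if and only if $\alpha$ is algebraic and dominant.*

**Example 2.** Let $m$ be a large integer. Then $1-(2-\sqrt2)/m$ is the value of a three-player hypergraph game. Its conjugate $1-(2+\sqrt2)/m$ is the value of a four-player hypergraph game, but of no three-player one.

Pikhurko [16] proved that the normalized Lagrangian of any $k$-graph is the Turán density of a finite family of $k$-graphs (see also [10]). This gives the following consequence.

**Corollary 1.** *For $k\ge4$, every algebraic number in $(1-\delta_k,1)$ is the Turán density of a finite family of $k$-graphs. For $k=3$, the same holds for every dominant algebraic number in that interval.*

## 6 Conclusions

From three players on, and at high aspiration levels, unweighted win-lose games carry the full difficulty of exact Kantian optimization. This concerns exact optimization only: with payoffs in $[0,1]$ and a fixed number of players, any constant additive accuracy can be reached in polynomial time [6].

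Our $\delta_k$ is very small, and we have not tried to optimize it. Which lower aspiration levels are hard? How far down does the description in Theorem 3 extend? For three players, Theorem 1(a) identifies the problem with cubic optimization over the simplex, which this paper does not classify further.

# Appendix

## A Related Work

The closest hardness result for Kantian equilibria is Istrate's [12], which rests on [15]. Completeness for $\exists\mathbb R$ is known for decision problems about symmetric Nash equilibria [8], about Nash equilibria of win-lose games [5], and about optimal play with imperfect recall [9]. Finding symmetry-respecting Nash equilibria of common-payoff games, a local counterpart of our problem, is studied in [19].

On the combinatorial side, Frankl and Rödl [7] showed that Lagrangians of $k$-graphs accumulate from above at $1-t^{1-k}$, for $k\ge3$ and large $t$. Our initial configuration, and the idea of modifying it by a sparse family of sets, are theirs. Irrational Turán densities of finite families were found in [3, 16], and ones of arbitrarily large algebraic degree in [13].

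The closest result to Theorem 3 is that of Liu and Pikhurko [14]. They show that the Turán densities of possibly infinite families, which form the closure of the set of Lagrangians, contain an interval ending at $1$. Theorem 3 identifies which numbers near $1$ are attained exactly by finite hypergraphs.

The use of lines to analyze local optima of cubics, and the nondegeneracy of their strict local optima, appear in Ahmadi and Zhang [2]. Irrational optima of cubics over polytopes are studied in [4].

## B Proof of Theorem 1

Fix $k$ and $r$, and take $\gamma$ from Theorem 2. Throughout, $S$ is the sum of all variables in use.

**Forms with small coefficients.** Let $g$ be a form of degree $k$ in $n$ variables, with integer coefficients of absolute value at most $W$, where $W\ge1$. The payoffs $g_I$ of the associated game lie in $\frac1{k!}\mathbb Z\cap[-W,W]$.

Put $D=\lceil Wn^{40k}/\gamma\rceil$, and apply Theorem 2 to the game with payoffs $r+g_I/D$. In time polynomial in $n$ and $W$ we obtain a $k$-graph $H$ with
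$$\operatorname{val}(H)\ge r\iff \max_{\Delta([n])} g\ge0. \tag{1}$$

**Part (b).** Membership in $\exists\mathbb R$ is immediate. For hardness, take an ETR-INV instance with variables $X_i$. Introduce nonnegative variables $h,a_i,b_i$, with the intended meaning $X_i=(h+a_i)/(2h)$. Impose $a_i+b_i-3h=0$ for every $i$, and translate the equations as follows:

- $X_i=1$ becomes $a_i-h=0$;
- $X_i+X_j=X_l$ becomes $h+a_i+a_j-a_l=0$;
- $X_iX_j=1$ becomes $(h+a_i)(h+a_j)-4h^2=0$.

A nonzero nonnegative solution has $h>0$. So this homogeneous system has a solution in the simplex exactly when the instance is satisfiable.

Let $A_1$ be the sum of squares of the linear left-hand sides, and $A_2$ that of the quadratic ones. The form $g=-S^{k-2}A_1-S^{k-4}A_2$ has polynomially bounded integer coefficients. Its maximum on the simplex is nonnegative exactly when the instance is satisfiable. Apply (1).

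**Part (a).** We must remove the large coefficients of $U_G-\theta S^k$. Clear denominators and divide by a power of two. This gives a positive multiple $f$ of that form whose coefficients are signed binary fractions with $B$ digits, where $B$ is polynomial in the input length. Thus $f$ is a sum of at most $Bn^k$ terms
$$\pm2^{-j}z_az_b\,w(z),\qquad 1\le j\le B,$$
where $w$ is a monomial of degree $k-2$.

Put $y_{a,0}=z_a$ and introduce variables $y_{a,1},\dots,y_{a,B}$. Define
$$\rho_{a,j}=y_{a,j}-\tfrac12y_{a,j-1}\quad(j\ge1),\qquad E=\sum_{a,j}\rho_{a,j}^2,$$
$$e_{a,j}=y_{a,j}-2^{-j}z_a=\sum_{l=1}^j2^{l-j}\rho_{a,l}.$$
Then $|e_{a,j}|\le2\sqrt E$. The quadratic form
$$Q_{a,b,j}=y_{a,j}z_b-\sum_{l=1}^j\rho_{a,l}\,y_{b,j-l}$$
has small coefficients. Substituting $y_{a,j}=2^{-j}z_a+e_{a,j}$, and likewise for $y_{b,j-l}$, gives
$$Q_{a,b,j}=2^{-j}z_az_b-\sum_{l=1}^j\rho_{a,l}\,e_{b,j-l}.$$
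So $Q_{a,b,j}$ differs from $2^{-j}z_az_b$ by at most $2BE$.

Obtain $g$ from $f$ by replacing each $2^{-j}z_az_b$ with $Q_{a,b,j}$ and subtracting $(2B^2n^k+1)S^{k-2}E$. On the simplex of all the variables we have $g\le f(z)-E$, and $g=f(z)$ whenever $E=0$.

Suppose $g\ge0$ at a point of this simplex. Then $f(z)\ge E\ge0$. Also $z\ne0$, since otherwise $E=0$ and all variables would vanish. Normalizing $z$ shows that $\operatorname{val}(G)\ge\theta$.

Conversely, if $f(z)\ge0$ for some $z\in\Delta([n])$, set $y_{a,j}=2^{-j}z_a$ and normalize. This gives a point with $g\ge0$. The form $4g$ has polynomially bounded integer coefficients, so (1) applies.

**Part (c).** Multiplication by $S$ reduces $\mathrm{MKE}_2$, which is NP-hard [12], to $\mathrm{MKE}_3$.

For square roots, note that $\max_{u\ge0}\frac12(3u-u^3/a)=\sqrt a$, attained at $u=\sqrt a$. Hence $\sum_i\sqrt{a_i}$ is the maximum of the rational cubic $\sum_i\frac12(3u_i-u_i^3/a_i)$ on the simplex $\{u\ge0:\sum_iu_i\le\sum_ia_i\}$. Rescaling and adding a slack variable give an instance of $\mathrm{MKE}_3$.

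Both claims now follow from (a). ∎

## C Proof of Theorem 2

Put $C=\binom k2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$, and the meaning of "large", depend only on $k$.

### C.1 Patterns

We work on vertex sets $V=[\nu]\times\mathbb Z_M$. The vertex $(i,g)$ has *action* $i$ and *label* $g$. A *pattern* is a set $\Lambda\subseteq V^k$ that is closed under permuting the positions and under adding one element of $\mathbb Z_M$ to all labels. Its members will be the losing profiles.

For $I\in[\nu]^k$, the *density* $d_\Lambda(I)$ is the fraction of the tuples with actions $I$ that belong to $\Lambda$. Translations act freely on tuples, so $d_\Lambda(I)\in M^{1-k}\mathbb Z$.

For $x\in\Delta(V)$, let $L_\Lambda(x)$ be the probability that $k$ independent samples from $x$ form a tuple of $\Lambda$. Put
$$z_i=\sum_gx_{i,g},\qquad \bar x_{i,g}=z_i/M,\qquad \chi(x)=\sqrt M\,\|x-\bar x\|_2 .$$
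Then
$$L_\Lambda(\bar x)=\sum_Id_\Lambda(I)\,z_{i_1}\cdots z_{i_k},\qquad \|x-\bar x\|_1\le\sqrt\nu\,\chi(x).$$

**Definition 3.** A pattern $\Lambda$ is *$\mu$-stable* if, for all $x\in\Delta(V)$,
$$L_\Lambda(x)-L_\Lambda(\bar x)\ge\mu\min\{1,\chi(x)^2\}.$$

A tuple is *paired* if exactly one pair of positions carries equal vertices. It is *degenerate* if at least two pairs do.

To keep track of unused tuples, let the *shadow* of $\Lambda$ be the set of label tuples of its members. The *load* of $\Lambda$ is the maximum, over $g_1,g_2$, of the fraction of $(g_3,\dots,g_k)$ for which $(g_1,\dots,g_k)$ lies in the shadow.

By translation invariance, adding a pattern $N$ raises the load by at most $M$ times the density of the shadow of $N$ in $\mathbb Z_M^k$. This is at most $M\nu^k\max_I d_N(I)$.

### C.2 Three operations on patterns

The first lemma shows that sparse additions cost little stability.

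**Lemma 1.** *If all densities of a pattern $N$ are at most $s$, then*
$$L_N(x)-L_N(\bar x)\ge-k2^k\nu^ks\,\min\{1,\chi(x)^2\}.$$

*Proof.* For $p_1,\dots,p_k\in[0,1]$ and $\zeta_a\ge-p_a$, we claim that
$$\prod_a(p_a+\zeta_a)\ge\prod_ap_a+\sum_a\zeta_a\prod_{b\ne a}p_b-2^k\sum_a\zeta_a^2. \tag{2}$$
Let $m=\max_a|\zeta_a|$. If $m\le1$, each of the fewer than $2^k$ omitted terms of the expansion has absolute value at most $m^2$. If $m>1$, the left side is nonnegative, while the right side is at most $1+km-2^km^2\le0$. This proves (2).

Apply (2) to each tuple of $N$, using the corresponding coordinates of $p=M\bar x$ and $\zeta=M(x-\bar x)$. Sum over $N$ and divide by $M^k$. The linear terms cancel on each translation orbit.

A vertex occupies a given position in at most $\nu^{k-1}sM^{k-1}$ tuples of $N$. So the quadratic terms total at most
$$k2^k\nu^{k-1}s\,M^{-1}\|\zeta\|_2^2=k2^k\nu^{k-1}s\,\chi(x)^2 .$$
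This proves the lemma when $\chi(x)\le1$. Otherwise use $L_N(x)\ge0$ and $L_N(\bar x)\le s$. ∎

The second lemma passes to a finer scale. For a pattern $\mathcal P$ and a vertex $w$, write
$$R_w(y)=\Pr[(w,w,Y_3,\dots,Y_k)\in\mathcal P],$$
where the $Y_a$ are independent samples from $y$. A *$\beta$-reserve* for $\Lambda$, with $0<\beta\le1$, is a pattern $\mathcal P$ of paired tuples that is disjoint from $\Lambda$ and has $R_w(\bar y)\ge\beta$ for all $w$ and $y$.

Let $M'=bM$, and let $\pi:[\nu]\times\mathbb Z_{M'}\to[\nu]\times\mathbb Z_M$ reduce labels modulo $M$. Let $N$ consist of the tuples that project into $\mathcal P$ and still have two equal vertices. The *refinement* of $\Lambda$ is the disjoint union
$$\Lambda'=\pi^{-1}(\Lambda)\cup N .$$
The pattern $\pi^{-1}(\Lambda)$ has the same densities and load as $\Lambda$. Moreover, $d_N(I)=d_{\mathcal P}(I)/b\le C/M'$.

**Lemma 2.** *If $\Lambda$ is $\mu$-stable, $\mathcal P$ is a $\beta$-reserve, and $\mu\beta^2M'\ge4k^4\nu$, then $\Lambda'$ is $\beta/(2M')$-stable.*

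*Proof.* Let $x$ be a distribution on the finer vertex set, and let $y$ be its projection. Then $\bar x$ projects to $\bar y$, and $L_{\Lambda'}(x)=L_\Lambda(y)+L_N(x)$. Put $\eta=k\sqrt\nu\,\chi(y)$.

Suppose first that $\eta>\beta/2$. Then
$$L_\Lambda(y)-L_\Lambda(\bar y)\ge\frac{\mu\beta^2}{4k^2\nu}\ge\frac{k^2}{M'},\qquad L_N(x)-L_N(\bar x)\ge-\frac C{M'} .$$
The sum is at least $\beta/(2M')$, as required.

Now suppose that $\eta\le\beta/2$. Write $\xi=x-\bar x$, $R_v=R_{\pi(v)}(y)$ and $\bar R_v=R_{\pi(v)}(\bar y)$. We have
$$|R_v-\bar R_v|\le k\|y-\bar y\|_1\le\eta .$$
The number $\bar R_v$ depends only on the action of $v$, so $\sum_v\bar x_v\xi_v\bar R_v=0$. Since $L_N(x)=C\sum_vx_v^2R_v$, it follows that
$$\frac{L_N(x)-L_N(\bar x)}C=\sum_v\xi_v^2R_v+2\sum_v\bar x_v\xi_v(R_v-\bar R_v)+\sum_v\bar x_v^2(R_v-\bar R_v).$$

The first term is at least $\frac\beta2\|\xi\|_2^2$. Since $\|\bar x\|_2^2\le1/M'$, the second is at least
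$$-2\eta\|\bar x\|_2\|\xi\|_2\ge-\frac\beta4\|\xi\|_2^2-\frac{4\eta^2}{\beta M'} .$$

The third term equals $\frac1{M'}\sum_iz_i^2\,(A_i(y)-A_i(\bar y))$, where $A_i(y)=\frac1M\sum_gR_{(i,g)}(y)$. The polynomial $A_i$ is translation invariant, so its derivative at $\bar y$ in the direction $y-\bar y$ vanishes. It is also the expectation of a $[0,1]$-valued function of $k-2$ independent samples. Its second derivative along the segment from $\bar y$ to $y$ therefore has absolute value at most $k^2\|y-\bar y\|_1^2\le\eta^2$. So the third term is at least $-\eta^2/M'$.

Altogether,
$$L_N(x)-L_N(\bar x)\ge\frac{C\beta}{4M'}\chi(x)^2-\frac{5C\eta^2}{\beta M'} .$$
In the present case $\chi(y)\le1$, so
$$L_\Lambda(y)-L_\Lambda(\bar y)\ge\frac{\mu\eta^2}{k^2\nu}\ge\frac{4k^2\eta^2}{\beta^2M'}\ge\frac{5C\eta^2}{\beta M'} .$$
Add the last two inequalities and use $C\ge3$. ∎

The third lemma introduces the $n$ actions. Define
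$$\ell=\lceil\log_2M\rceil,\qquad P(M)=\lceil M^{k-2.05}\rceil,\qquad \sigma(M)=\ell\,P(M)\,k!\,M^{1-k}.$$
Note that $\sigma(M)=O(M^{-1.05}\log M)$.

**Lemma 3.** *Let $M$ be large. Let $\Lambda$ be a $\frac12M^{-31/30}$-stable pattern with $\nu=1$, density $d_\Lambda$ and load at most $1/10$. For every $n$ there is an $M^{-1.15}$-stable pattern $\Lambda'$ on $[n]\times\mathbb Z_M$, all of whose densities equal $d_\Lambda+\sigma(M)$. Its load exceeds that of $\Lambda$ by at most $2M\sigma(M)$.*

*Proof.* Start with all tuples whose labels form a member of $\Lambda$. We add gadgets to this pattern.

A gadget is given by a nonzero $d\in\mathbb Z_M$ and a $(k-2)$-set $c\subseteq\mathbb Z_M\setminus\{0,d\}$. We require that $c-d\ne c$, and that no nonzero translation fixes $\{0,d\}\cup c$. For every $g\in\mathbb Z_M$, the gadget contains all permutations of the following tuples:

- those with labels $(g,g,g+c)$ whose first two actions are equal;
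- those with labels $(g+d,g+d,g+c)$ whose first two actions are equal;
- those with labels $(g,g+d,g+c)$ whose first two actions differ.

The requirements ensure that these families, over all $g$, are pairwise disjoint. Put $y_g=\sum_ix_{i,g}$. The probability of the gadget under $x$ is
$$\frac{k!}2\sum_g\Big(\prod_{h\in c}y_{g+h}\Big)\Big(2y_gy_{g+d}+\sum_i(x_{i,g}-x_{i,g+d})^2\Big). \tag{3}$$
At $\bar x$ this equals $k!M^{1-k}$, whatever $z$ is. Hence every density of the gadget equals $k!M^{1-k}$. Its shadow has density at most $2k!M^{1-k}$.

*Choosing the gadgets.* For each $d\in\{1,2,4,\dots,2^{\ell-1}\}$ we add $P(M)$ gadgets, one at a time. Each must have a shadow disjoint from the current shadow. The load stays below $1/10+2M\sigma(M)\le1/5$.

A suitable $c$ always exists. Choose its $k-2$ entries independently and uniformly. With probability at most $3/5$, one of $(0,0,c)$, $(d,d,c)$, $(0,d,c)$ lies in the current shadow. Each other requirement fails with probability $O(1/M)$. For the requirement on translations, note that an $h$ fixing a $k$-set satisfies $kh=0$, which leaves at most $k$ candidates. A nonzero candidate must send the first entry of $c$ to another element of the set.

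The densities and the load are now as claimed.

*Stability.* Put $\mu=\frac12M^{-31/30}$ and regard $y$ as a distribution with $\nu=1$. The part of (3) containing $2y_gy_{g+d}$ is the probability under $y$ of a pattern of density $k!M^{1-k}$. Apply Lemma 1 to this part of each gadget. Since $k2^k\sigma(M)\le\mu/2$, we obtain
$$L_{\Lambda'}(x)-L_{\Lambda'}(\bar x)\ge\frac\mu2\min\{1,\chi(y)^2\}+C\sum_{d,g}R_{d,g}\sum_i(x_{i,g}-x_{i,g+d})^2. \tag{4}$$
Here $R_{d,g}$ is the probability that $k-2$ samples from $y$ form $g+c$ for one of the sets $c$ chosen for $d$. Comparison with the uniform distribution gives $R_{d,g}\ge M^{-0.05}-k\chi(y)$.

If $k\chi(y)>\frac12M^{-0.05}$, the first term of (4) is at least $M^{-17/15}/(16k^2)\ge M^{-1.15}$.

Otherwise $CR_{d,g}\ge M^{-0.05}$ for all $d$ and $g$. Let $\tau_h$ denote translation by $h$. The vector $\bar x$ is the average of the $\tau_hx$, and every $h$ is a sum of distinct values of $d$. Hence
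$$\|x-\bar x\|_2^2\le\Big(\sum_d\|x-\tau_dx\|_2\Big)^2\le\ell\sum_d\|x-\tau_dx\|_2^2 .$$
The second term of (4) is then at least $M^{-1.05}\chi(x)^2/\ell\ge M^{-1.15}\chi(x)^2$. ∎

### C.3 The construction

Put $\varepsilon=1-r$ and $\varepsilon_I=1-F_I$. Let $q$ be the least common denominator of the $\varepsilon_I$. We will build a stable pattern with densities exactly $\varepsilon_I$ that contains every tuple with a repeated vertex.

**Standard reserves.** Suppose that $M$ is large and the load is at most $1/10$. Then we can choose $P(M)$ distinct $(k-2)$-sets $c\subseteq\mathbb Z_M\setminus\{0\}$ with $(0,0,c)$ outside the shadow. For these $c$ and all $g$, take all permutations of the tuples with labels $(g,g,g+c)$ whose first two actions are equal. For the resulting pattern,
$$R_w(\bar y)=(k-2)!\,P(M)\,M^{2-k}=\Theta(M^{-0.05}),$$
and it is an $M^{-0.05}$-reserve. We call it *standard*. The pattern $N$ in its refinement has a shadow of density $O(M^{-0.05}/M')$. So this refinement raises the load by $O(M^{-0.05})$.

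**Round 0.** Let $t\ge2$ be the least integer with $(t-1)^{1-k}\le\varepsilon$. We choose $\delta_k$ so small that $t$ is large. Then
$$\varepsilon':=\varepsilon-t^{1-k}=\Theta(t^{-k}).$$

Take $\nu=1$ and $M_0=t$, and let $\Lambda$ consist of the constant tuples. It has density $t^{1-k}$ and load $t^{2-k}$. The inequality $(1+u)^k\ge1+ku+u^2$ holds for $u\ge-1$. Applied to $u=tx_g-1$, it gives
$$L_\Lambda(x)=\sum_gx_g^k\ge t^{1-k}\big(1+\chi(x)^2\big).$$
So $\Lambda$ is $t^{1-k}$-stable.

Choose a standard reserve $\mathcal P$. Its density is $d_{\mathcal P}=\Theta(t^{-1.05})$. Let $b$ be the least positive integer with
$$\varphi(b):=d_{\mathcal P}/b+(tb)^{-1.3}\le\varepsilon',$$
and put $M_1=tb$. Then $b=\Theta(t^{k-1.05})$ and $M_1=\Theta(t^{k-0.05})$. Moreover,
$$\varphi(b-1)-\varphi(b)=O(t^{1.05-2k})\le M_1^{-1.3}.$$
By the minimality of $b$,
$$\varepsilon-t^{1-k}-d_{\mathcal P}/b\in[M_1^{-1.3},\,2M_1^{-1.3}]. \tag{5}$$

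**The later moduli.** For $j\ge1$ put $M_{j+1}=M_j\lceil\sqrt{M_j}\rceil$. Define two indices:

- $J$ is the least index $J\ge2$ with $M_J\ge n^{20k}$;
- $T$ is the least index $T>J$ with $\sqrt{M_{T-1}}\ge q\,k!$.

Redefine the last modulus as $M_T=b_TM_{T-1}$, where $b_T$ is the least multiple of $q\,k!$ that is at least $\sqrt{M_{T-1}}$. We then have
$$M_{j+1}\ge M_j^{1.5}\quad(0\le j<T),\qquad M_{j+1}\le2M_j^{1.5}\quad(1\le j<T).$$

The number $M_2$ depends only on $k$ and $r$, and $M_J\le2M_2n^{30k}$. Set $\gamma=1/(8M_2^2)$. The hypothesis on the payoffs then implies
$$|\varepsilon_I-\varepsilon|\le\tfrac12M_J^{-1.3}. \tag{6}$$

In rounds $j<J$ we have $\nu=1$, and the *target density* is $\varepsilon$. From round $J$ on we have $\nu=n$, and the target density of $I$ is $\varepsilon_I$. In both cases $\nu^k\le M_j^{0.05}$.

**The invariant.** Each round $j<T$ ends with a pattern $\Lambda$ modulo $M_j$ and an $M_j^{-0.05}$-reserve $\mathcal P$. Let $f_{j+1}(I)$ be $d_{\mathcal P}(I)M_j/M_{j+1}$, plus $\sigma(M_J)$ if $j+1=J$. This is the density that the first step of the next round will add, and it is $O(1/M_{j+1})$. We maintain three conditions.

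(i) $\Lambda$ is $M_j^{-1.2}$-stable if $j\ge1$, and $t^{1-k}$-stable if $j=0$.

(ii) For every $I$, the target density minus $d_\Lambda(I)+f_{j+1}(I)$ lies in $[M_{j+1}^{-1.3},\,2M_{j+1}^{-1.3}]$.

(iii) The load is at most $1/10$ at all times before the last refinement.

Round 0 satisfies these conditions, with (ii) given by (5).

**Round $j$, for $1\le j<T$.** Write $M=M_j$.

*Step 1: refine to modulus $M$.* Lemma 2 applies with $\beta=M_{j-1}^{-0.05}$. Indeed, $\mu\beta^2M$ is $\Theta(t^{0.85})$ for $j=1$, and at least $M_{j-1}^{0.2}$ for $j\ge2$. Both exceed $4k^4\nu$. Since $\beta\ge M^{-1/30}$, the refinement is $\frac12M^{-31/30}$-stable.

If $j=J$, also apply Lemma 3. In either case the pattern is now $M^{-1.15}$-stable. By (ii) and (6), each density falls short of its target by an amount in $[\frac12M^{-1.3},\,3M^{-1.3}]$.

*Step 2: add all degenerate tuples.* This raises each density by at most $C^2/M^2$.

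*Step 3: choose the next reserve.* If $j<T-1$, take a standard one. If $j=T-1$, take all paired tuples outside $\Lambda$. In the latter case $R_w(\bar y)\ge9/10-O(1/M)$, by the bound on the load. This choice determines $f_{j+1}$.

*Step 4: adjust the densities.* Fix $I$, up to permutation. Consider tuples with actions $I$ that lie outside $\Lambda$, have distinct labels, and have a label set fixed by no nonzero translation. They have density at least $1-d_\Lambda(I)-O(1/M)$. So they exist as long as $d_\Lambda(I)$ is below its target, which is less than $1/2$.

Add all permutations of all translates of one such tuple. This raises $d_\Lambda(I)$ by $m(I)M^{1-k}$, where $m(I)$ is the number of permutations of the positions that fix $I$. Note that $m(I)$ divides $k!$. Only the permutations of $I$ are affected. The added tuples have no repeated vertex, so they avoid the reserve.

Before these additions, the quantity in (ii) is at least
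$$\tfrac12M^{-1.3}-O(M^{-1.5})>2M_{j+1}^{-1.3}.$$
Each addition lowers it by at most $k!M^{-2}$. This is less than $M_{j+1}^{-1.3}=\Theta(M^{-1.95})$, the length of the required interval. We can therefore stop inside that interval, which establishes (ii).

Steps 2 and 4 together add a pattern with densities at most $3M^{-1.3}$. By Lemma 1, the stability parameter drops by $O(M^{-1.25})$. It remains at least $M^{-1.2}$, which gives (i).

These two steps raise the load by at most $3M^{-0.25}$. Including the refinements and Lemma 3, the load before the last refinement is at most
$$t^{2-k}+\sum_{j\ge0}O(M_j^{-0.05}\log M_j).$$
Since $M_j\ge t^{1.5^j}$, this is below $1/10$ for large $t$. This gives (iii).

**The last round.** Refine to $M=M_T$, as in Step 1. The pattern now contains every tuple with a repeated vertex. Indeed, the projection of such a tuple is degenerate or paired. It therefore lies in the previous pattern or in the last reserve, and in both cases the tuple belongs to the refinement.

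By (ii), each deficit $\varepsilon_I-d_\Lambda(I)$ lies in $[M^{-1.3},2M^{-1.3}]$. The densities of the previous pattern and of its reserve lie in $M_{T-1}^{1-k}\mathbb Z$. So there are integers $a,a'$ with
$$M^{k-1}\big(\varepsilon_I-d_\Lambda(I)\big)=M^{k-1}\varepsilon_I-b_T^{k-1}a-b_T^{k-2}a' .$$
This is a multiple of $k!$, because $q\,k!$ divides $b_T$ and $k\ge3$. Additions as in Step 4 can therefore make every deficit exactly zero. By Lemma 1, the final pattern $\Lambda$ is $M^{-1.2}$-stable.

Let $H$ consist of the $k$-sets whose orderings lie outside $\Lambda$. Every tuple with a repeated vertex is in $\Lambda$, so $U_H=1-L_\Lambda$. Also $L_\Lambda(\bar x)=1-U_G(z)$. Hence
$$U_H(\bar x)=U_G(z),\qquad U_H(x)\le U_G(z)-M^{-1.2}\min\{1,\chi(x)^2\}.$$
This is the required inequality, together with its equality case.

Finally, for fixed $k$ and $r$, the number $M_T$ is polynomial in $n$ and $q$. There are $O(\log M_T)$ rounds. Each makes greedy choices among at most $(nM_T)^k$ tuples. For rational $r$, all comparisons involve rational numbers and fixed rational powers of integers. So the construction takes polynomial time. ∎

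## D Proof of Theorem 3

### D.1 Necessity

The value of a game is first-order definable in the ordered field of reals. By quantifier elimination, it is algebraic.

Now let $k=3$, and let $\alpha$ be the value of a game. Choose an equilibrium with minimal support. If it is pure, then $\alpha$ is rational. Otherwise, take rational affine coordinates on the affine hull of the face given by its support. The payoff becomes a rational polynomial $p$ of degree at most three, with a local maximum at a point $u^*$.

The Hessian of $p$ at $u^*$ is negative definite. If it were not, $p$ would have the form $\alpha+bs^3$ on some line through $u^*$. Local maximality would force $b=0$. Following the line to the boundary of the face would then give an equilibrium with smaller support.

Thus $u^*$ is a nonsingular solution of the rational system $\nabla p=0$. Its coordinates generate a number field $K\subset\mathbb R$ that contains $\alpha$.

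Let $\psi$ be a real embedding of $K$ other than the inclusion. Then $\psi(u^*)$ is a different real critical point of $p$, with value $\psi(\alpha)$. On the line joining the two points,
$$p\big(u^*+s(\psi(u^*)-u^*)\big)=\alpha+as^2+bs^3,\qquad a<0.$$
The derivative vanishes at $s=1$, so $b=-2a/3$. Therefore
$$\psi(\alpha)=\alpha+a/3<\alpha. \tag{7}$$

In particular, exactly one real embedding of $K$ fixes $\alpha$. The nonreal embeddings fixing $\alpha$ come in conjugate pairs, so $[K:\mathbb Q(\alpha)]$ is odd. Consequently every real embedding of $\mathbb Q(\alpha)$ extends to a real embedding of $K$. By (7), every other real conjugate of $\alpha$ is smaller than $\alpha$.

### D.2 Sufficiency

If $\alpha$ is rational, apply Theorem 2 with $r=\alpha$ to the one-action game with payoff $\alpha$. So assume that $\alpha$ has degree $d\ge2$.

It suffices to find a rational polynomial $p$ of degree at most $k$ that has a local maximum of value $\alpha$, at some point $u^*$. Indeed, take full-dimensional simplices with rational vertices $v_1,\dots,v_n$ that contain $u^*$ and shrink to it. The games associated with $z\mapsto p(\sum_iz_iv_i)$ eventually have value $\alpha$. Their payoffs all tend to $\alpha$, while $n$ stays fixed. Theorem 2 with $r=\alpha$ then gives a $k$-graph of value $\alpha$.

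**Four or more players.** Let $\sum_{j=0}^da_jX^j$ be the minimal polynomial of $\alpha$. Define
$$q_j=u_{j+1}-u_1u_j\quad(1\le j<d),\qquad q_d=a_0+\sum_{j=1}^da_ju_j .$$
These polynomials vanish at $u^*=(\alpha,\alpha^2,\dots,\alpha^d)$. Their Jacobian there is nonsingular. To see this, note that the first $d-1$ rows have kernel spanned by $(j\alpha^{j-1})_j$. The last row does not vanish on this vector, because $\alpha$ is a simple root.

We can therefore write $\nabla u_1=\sum_j\lambda_j\nabla q_j(u^*)$ with $\lambda_j\in\mathbb Q(\alpha)$. Choose rational affine functions $l_j$ with $l_j(u^*)=\lambda_j$. The polynomial
$$p=u_1-\sum_jl_jq_j-B\sum_jq_j^2$$
has degree at most four, and it has value $\alpha$ and gradient zero at $u^*$. For a sufficiently large integer $B$, its Hessian at $u^*$ is negative definite.

**Three players.** Let $\alpha=\alpha_1$ be dominant, with conjugates $\alpha_1,\dots,\alpha_d$. For $u=(u_0,\dots,u_{d-1})\in\mathbb R^d$, put
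$$X_j=\sum_{l=0}^{d-1}u_l\alpha_j^l,\qquad \Sigma=\sum_jX_j .$$
The map $u\mapsto X$ is an isomorphism onto the space of vectors in which real roots index real coordinates, and complex conjugate roots index conjugate coordinates. The form $\Sigma$ is rational in $u$. Let $u^*$ correspond to $X=(1,0,\dots,0)$. It lies on the rational hyperplane $\Sigma=1$.

For a symmetric polynomial $h$ in three variables, consider
$$p=\sum_i\alpha_iX_i^3+3\sum_{i\ne j}\alpha_iX_i^2X_j+\sum_{i<j<l}h(\alpha_i,\alpha_j,\alpha_l)X_iX_jX_l .$$
As a polynomial in $u$, its coefficients are symmetric in the $\alpha_i$. So they are rational whenever $h$ is rational.

In $p-\alpha\Sigma^3$, all terms divisible by $X_1^2$ cancel. On the hyperplane $\Sigma=1$ we thus have $p=\alpha+Q$, up to terms of degree three in $X_2,\dots,X_d$, where
$$Q=3\sum_{j>1}(\alpha_j-\alpha)X_j^2+\sum_{1<j<l}\big(h(\alpha,\alpha_j,\alpha_l)-6\alpha\big)X_jX_l .$$
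It remains to make $Q$ negative definite.

Prescribe $h(\alpha,\alpha_j,\alpha_l)=6\alpha-B$ when $\alpha_j,\alpha_l$ are a nonreal conjugate pair. Prescribe the value $6\alpha$ for all other pairs $1<j<l$. Symmetric polynomials separate unordered triples, so some symmetric $h$ takes these values. The data are invariant under complex conjugation, so $h$ can be chosen with real coefficients. Then
$$Q=3\sum_{\substack{j>1\\ \alpha_j\text{ real}}}(\alpha_j-\alpha)X_j^2+\sum_{\text{nonreal pairs}}\Big(6\operatorname{Re}\big((\alpha_j-\alpha)X_j^2\big)-B|X_j|^2\Big).$$
Because $\alpha$ is dominant, this is negative definite for sufficiently large $B$. It rem, of course, remains so when $h$ is replaced by a sufficiently close rational symmetric polynomial of the same degree. The restriction of $p$ to $\Sigma=1$ is the required cubic. ∎

## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM* 69(1), 2022.

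[2] A. A. Ahmadi, J. Zhang. Complexity aspects of local minima and related notions. arXiv:2008.06148.

[3] R. Baber, J. Talbot. New Turán densities for 3-graphs. *Electron. J. Combin.* 19(2), 2012.

[4] D. Bienstock, A. Del Pia, R. Hildebrand. Complexity, exactness, and rationality in polynomial optimization. arXiv:2011.08347.

[5] V. Bilò, K. A. Hansen, M. Mavronicolas. Computational complexity of decision problems about Nash equilibria in win-lose multi-player games. *SAGT*, 2023.

[6] E. de Klerk, M. Laurent, P. A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.* 361, 2006.

[7] P. Frankl, V. Rödl. Hypergraphs do not jump. *Combinatorica* 4, 1984.

[8] J. Garg, R. Mehta, V. V. Vazirani, S. Yazdanbod. ∃ℝ-completeness for decision versions of multi-player (symmetric) Nash equilibria. *ACM Trans. Econ. Comput.* 6(1), 2018.

[9] H. Gimbert, S. Paul, B. Srivathsan. A bridge between polynomial optimization and games with imperfect recall. *AAMAS*, 2020.

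[10] C. Grosu. On the algebraic and topological structure of the set of Turán densities. *J. Combin. Theory Ser. B* 118, 2016.

[11] D. Hofstadter. *Metamagical Themas*. Basic Books, 1985.

[12] G. Istrate. Game-theoretic models of moral and other-regarding agents. arXiv:2012.09759. Extended abstract: arXiv:2106.11503.

[13] X. Liu, O. Pikhurko. Hypergraph Turán densities can have arbitrarily large algebraic degree. *J. Combin. Theory Ser. B* 161, 2023.

[14] X. Liu, O. Pikhurko. Intervals of hypergraph Turán densities. Preprint, 2026.

[15] T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

[16] O. Pikhurko. On possible Turán densities. *Israel J. Math.* 201, 2014.

[17] J. E. Roemer. *How We Cooperate: A Theory of Kantian Optimization*. Yale University Press, 2019.

[18] M. Schaefer, J. Cardinal, T. Miltzow. The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006.

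[19] E. Tewolde, B. H. Zhang, C. Oesterheld, T. Sandholm, V. Conitzer. Computing game symmetries and equilibria that respect them. arXiv:2501.08905.

[20] S. A. Vavasis. Quadratic programming is in NP. *Inform. Process. Lett.* 36, 1990.
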